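# Negativity in Random Tensor Networks with Nontrivial Links: A Formula and a Hardness Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

When the links of a random tensor network are maximally entangled, the logarithmic negativity between two boundary regions is given at leading order by three minimal cuts. Cheng, Lancien, Penington, Walter and Witteveen showed, under assumptions on these cuts, that this persists for link states with bounded spectral variation. We determine what happens when the variation is unbounded.

We first give a formula for the negativity on any graph with any pure link states. With high probability, its error is $O(1)$ per tensor and $O(\log\log D)$ per edge of bond dimension $D$. We then let every edge carry $n$ copies of a fixed state, with $n\to\infty$. If the spectrum of this state is not flat, it is NP-hard to decide from the graph whether the negativity per copy is zero or proportional to the number of edges, even at bounded degree. Unless P = NP, flat spectra are therefore the only ones that admit an efficiently computable formula on all graphs. When the eigenvalues are within a factor two of one another, the hardness gap matches the error of the three-cut formula up to an absolute constant.

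## 1 Introduction

In holography, entanglement is measured by the areas of surfaces. Random tensor networks [HNQ+16] make statements of this kind provable, with cuts of a graph in place of surfaces. Much of their usefulness comes from the way a quantity defined on an exponentially large Hilbert space reduces to an easy optimization problem on the graph.

The logarithmic negativity [VW02] is a standard example. Let $G=(V,E)$ be a graph whose boundary vertices are divided into regions $A$, $B$ and $C$. Place a link state on each edge, and project each bulk vertex onto a random vector. The negativity of the resulting state $\rho$ is
$$E_N=\log\frac{\|\rho_{AB}^{T_B}\|_1}{\operatorname{tr}\rho},$$
where $T_B$ is the partial transpose. For maximally entangled links of dimension $D$, Dong, Qi and Walter [DQW21] found
$$E_N=\tfrac12 I_G\log D+O(1),\qquad I_G=|\gamma_A|+|\gamma_B|-|\gamma_{AB}|, \tag{1.1}$$
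where $\gamma_X$ is a minimal cut for $X$. Degenerate cuts were studied in [KNR21].

Cheng, Lancien, Penington, Walter and Witteveen [CLP+22] considered general link states $\sum_i\sqrt{\lambda_{e,i}}\,|ii\rangle$ in two regimes. Under *bounded spectral variation*, the $\lambda_{e,i}$ are essentially of order $1/D$. Assuming that the minimal cuts are unique and suitably disjoint, they computed the limiting negativity spectrum in this regime, and only the $O(1)$ term in (1.1) changes. The regime closer to holography is *unbounded spectral variation*, whose model case is $n$ copies of a fixed link state. There they treated the entanglement spectrum and the entropy, but not the negativity. We ask how far their negativity result can be extended into this regime.

Our first result is a formula that holds in both regimes. For edge weights $w$, let $I_w$ be the weighted version of $I_G$, and order each link spectrum non-increasingly. The precise statements are Theorems 3.4 and 3.6.

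**Theorem (Informal).** *For any graph and any pure link states, with high probability,*
$$E_N\approx\max_{1\le k_e\le D_e}\Big[\tfrac12 I_{\log k}+\sum_{e\in E}\log(k_e\lambda_{e,k_e})\Big],$$
*with an error of $O(1)$ per tensor and $O(\log\log D_e)$ per edge. If every edge carries $n$ copies of a state with spectrum $p$, then $E_N/n$ converges in probability to an explicit rate $\mathcal E_p(G)$.*

In words, one truncates each link to a flat state of dimension $k_e$, applies (1.1), pays for the lost norm, and keeps the best truncation. The rate satisfies
$$0\le \mathcal E_p(G)-\tfrac12H(p)\,I_G\le\Delta(p)\,|E|,\qquad \Delta(p)=H_{1/2}(p)-H_2(p). \tag{1.2}$$

One might hope that the optimization over truncations collapses to minimal cuts with modified weights, or to some other flow problem. Our main result, Theorem 4.3, rules this out for every non-flat spectrum, unless P = NP.

**Theorem (Informal).** *Fix any non-flat spectrum $p$. There is a $\delta>0$ such that it is NP-hard to distinguish*
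$$\mathcal E_p(G)=0\qquad\text{from}\qquad\mathcal E_p(G)\ge\delta|E|,$$
*even for graphs with $I_G=0$ whose degree is bounded in terms of $p$. If $\max_ip_i\le2\min_ip_i$, one can take $\delta=c\,\Delta(p)$ with an absolute constant $c>0$.*

Thus, unless P = NP, the rate cannot be approximated within any factor in polynomial time. For spectra as in the last sentence, the additive error in (1.2) then cannot be improved by more than an absolute constant factor. A version of the hardness holds already at a large fixed bond dimension, where all tensors have bounded size (Corollary 4.4). These are worst-case statements about the graph. Our instances contain expanders, and we make no hardness claim for planar or hyperbolic lattices.

The closest earlier work is that of Dong, Kudler-Flam and Rath [DKR24b]. They proposed a formula for the negativity of general holographic states, and also examined replica saddles in networks with non-flat links. They express the negativity through a Rényi-$\frac12$ entropy of a doubled state, which they evaluate using a diagonal approximation over fixed-area sectors [DKR24a]. Penington and Rath [PR24] derived that approximation for two competing surfaces. These arguments are at a physics level of rigor.

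Our first theorem is a rigorous network counterpart of their proposal, in which all cuts compete at once. The doubled graph that we use, and the fact that the optimum treats its two halves alike, are discrete forms of their ideas. The hardness comes from the choice of the cut for $AB$, which must be optimized together with the truncations.

Hard problems have appeared in tensor networks before. Contracting a general network is #P-hard [SWVC07]. Certain multi-entropies are given by multiway cuts [PWW23, HLN26], which are NP-hard to find [DJP+94]. The phenomenon here is different: a standard entanglement measure is easy on every graph for flat links, and any fixed departure from flatness makes it hard.

Section 2 sets up the model and proves two facts about cuts. Section 3 proves the formula, without analytic continuation. Section 4 proves the hardness theorem.

### 1.1 Notation and conventions

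Logarithms are to base 2, and $[k]=\{1,\dots,k\}$. We write $\|\cdot\|_r$ for Schatten norms, $H$ for the Shannon entropy, $H_r(p)=\frac1{1-r}\log\sum_ip_i^r$ for the Rényi entropies, and $D(q\|p)$ for the relative entropy. A *spectrum* is a probability vector with positive entries. It is *flat* if it is uniform. Constants $c,c_0,c_1,\dots$ are absolute, while $c_p$ and the constants in $O_p(\cdot)$ depend only on $p$. In particular, no constant depends on the graph.

## 2 Random tensor network states

### 2.1 The model

Let $G=(V,E)$ be a finite graph without loops or isolated vertices. Parallel edges are allowed. We write $V=V_b\sqcup V_\partial$ and $V_\partial=A\sqcup B\sqcup C$. Each edge carries a unit vector
$$|\phi_e\rangle=\sum_{i=1}^{D_e}\sqrt{\lambda_{e,i}}\,|ii\rangle,\qquad\lambda_{e,1}\ge\dots\ge\lambda_{e,D_e}>0,$$
with one tensor factor at each endpoint. Let $\phi=\bigotimes_e|\phi_e\rangle\langle\phi_e|$. At each $x\in V_b$ we draw an independent standard complex Gaussian vector $\psi_x$, and we set
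$$\rho=\operatorname{tr}_{V_b}\Big[\Big(I\otimes\bigotimes_{x\in V_b}|\psi_x\rangle\langle\psi_x|\Big)\phi\Big]. \tag{2.1}$$
Since $E_N$ is scale invariant, it has the same law for Haar random tensors.

A *cut* for $X\subseteq V_\partial$ is a set $\Gamma\subseteq V$ with $\Gamma\cap V_\partial=X$. We write $\mathcal C(X)$ for the set of these cuts, and $\partial\Gamma$ for the set of edges with exactly one endpoint in $\Gamma$. The only replica computations that we need are
$$\mathbb E\operatorname{tr}\rho=1,\qquad\mathbb E\operatorname{tr}\rho_X^2=\sum_{\Gamma\in\mathcal C(X)}\ \prod_{e\in\partial\Gamma}\ \sum_i\lambda_{e,i}^2, \tag{2.2}$$
which follow from Wick's theorem [HNQ+16, CLP+22].

### 2.2 Minimal cuts and potentials

For weights $w_e\ge0$, let $w(\partial\Gamma)=\sum_{e\in\partial\Gamma}w_e$, and define
$$m_w(X)=\min_{\Gamma\in\mathcal C(X)}w(\partial\Gamma),\qquad I_w=m_w(A)+m_w(B)-m_w(AB).$$
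Unit weights give $I_G$. We have $I_w\ge0$, because the union of cuts for $A$ and $B$ is a cut for $AB$.

For $S\in\mathcal C(AB)$, let $m^S_w(A)$ and $m^S_w(B)$ be the same minima taken over cuts $\Gamma\subseteq S$, and let
$$I^S_w=m_w^S(A)+m_w^S(B)-w(\partial S).$$

A *potential* is a function $h:V\to[-1,1]$ that equals $1$ on $A$, $-1$ on $B$ and $0$ on $C$. For $e=(xy)$ we write $|\nabla_eh|=|h_x-h_y|$. Any function with values in $[-1,1]$ satisfies
$$|\nabla_eh|=\int_0^1\big(\mathbf 1_{e\in\partial\{h>t\}}+\mathbf 1_{e\in\partial\{h<-t\}}\big)\,dt. \tag{2.3}$$
Taking $h=\mathbf 1_U-\mathbf 1_W$ for sets $U,W\subseteq V$ gives
$$\mathbf 1_{e\in\partial(U\setminus W)}+\mathbf 1_{e\in\partial(W\setminus U)}\le\mathbf 1_{e\in\partial U}+\mathbf 1_{e\in\partial W}. \tag{2.4}$$

**Lemma 2.1.** *For all weights $w\ge0$:*

1. $m_w(A)+m_w(B)=\min_h\sum_ew_e|\nabla_eh|$, *where the minimum is over potentials.*
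2. $I_w=\max_{S\in\mathcal C(AB)}I_w^S$.

*Proof.* Let $\Gamma_A$ and $\Gamma_B$ be minimal cuts for $A$ and $B$. By (2.4), we may take them to be disjoint.

For the first claim, the level sets in (2.3) are cuts for $A$ and $B$ respectively. This gives one inequality, and $h=\mathbf 1_{\Gamma_A}-\mathbf 1_{\Gamma_B}$ attains equality.

For the second claim, a minimal cut $S$ for $AB$ has $I^S_w\ge I_w$. For arbitrary $S\in\mathcal C(AB)$, submodularity of cut weights and disjointness give
$$\begin{aligned}
w(\partial(\Gamma_A\cap S))+w(\partial(\Gamma_A\cup S))&\le w(\partial\Gamma_A)+w(\partial S),\\
w(\partial(\Gamma_B\cap S))+w(\partial(\Gamma_A\cup\Gamma_B\cup S))&\le w(\partial\Gamma_B)+w(\partial(\Gamma_A\cup S)).
\end{aligned}$$
Adding these yields $m^S_w(A)+m^S_w(B)+m_w(AB)\le m_w(A)+m_w(B)+w(\partial S)$. ∎

Fix $S\in\mathcal C(AB)$, and let $E_S$ be the set of edges with both ends in $S$. The *doubled graph* $G^S$ has vertex set $S\times\{1,2\}$ and two kinds of edges:

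- Each $e\in E_S$ has one copy in each layer.
- Each $e\in\partial S$, with endpoint $x\in S$, gives one edge joining $(x,1)$ to $(x,2)$.

The boundary of $G^S$ consists of the regions
$$X=(A\times\{1\})\cup(B\times\{2\}),\qquad Y=(B\times\{1\})\cup(A\times\{2\}).$$
Two weight functions $w^1,w^2$ on $E_S\cup\partial S$ that agree on $\partial S$ define weights on $G^S$, with $w^i$ used in layer $i$. Let $\tilde m(w^1,w^2)$ be the minimal weight of a cut for $X$ in $G^S$.

**Lemma 2.2.** *We have*
$$\tilde m(w^1,w^2)\le\tfrac12\sum_{i=1,2}\big(m^S_{w^i}(A)+m^S_{w^i}(B)\big),$$
*with equality if $w^1=w^2$.*

*Proof.* The cuts for $X$ are the sets $(U\times\{1\})\cup(W\times\{2\})$, where $U,W\subseteq S$ are cuts for $A$ and $B$ respectively. Such a set cuts the edges of $\partial U\cap E_S$ in layer 1 and those of $\partial W\cap E_S$ in layer 2. It also cuts the edges of $\partial S$ whose endpoint lies in $U\triangle W$. Its weight is therefore at most $w^1(\partial U)+w^2(\partial W)$, so
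$$\tilde m\le m^S_{w^1}(A)+m^S_{w^2}(B).$$
Minimal cuts for $X$ and $Y$ have the same weight, so the same bound holds with the layers exchanged. Averaging the two bounds proves the inequality.

If $w^1=w^2=w$, apply (2.4) on $E_S$. The weight of the cut is then at least $w(\partial(U\setminus W))+w(\partial(W\setminus U))$, which is at least $m^S_w(A)+m^S_w(B)$. ∎

## 3 Link states with arbitrary spectra

The matrix $\rho_{AB}^{T_B}$ is quadratic in each random tensor. We will compare it with networks on the doubled graphs, which are linear in each tensor and whose trace norms are easy to estimate.

### 3.1 Decoupling and concentration

The first lemma is a standard form of Gaussian decoupling; see [dlPG99].

**Lemma 3.1.** *Let $\Lambda$ be a linear map from matrices to a normed space, and let $\psi,\psi'$ be independent standard complex Gaussian vectors. Put $N_0=\|\Lambda(I)\|$ and $N_1=\mathbb E\|\Lambda(|\psi'\rangle\langle\psi|)\|$. Then*
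$$\max\{N_0,\tfrac12N_1\}\le\mathbb E\|\Lambda(|\psi\rangle\langle\psi|)\|\le N_0+2N_1.$$

*Proof.* The lower bound by $N_0$ is Jensen's inequality. The lower bound by $\frac12N_1$ follows from
$$|\psi'\rangle\langle\psi|=\tfrac14\sum_{j=0}^3i^j\,|\psi'+i^j\psi\rangle\langle\psi'+i^j\psi|,$$
since each $\psi'+i^j\psi$ is distributed as $\sqrt2\,\psi$.

For the upper bound, $\xi=(\psi+\psi')/\sqrt2$ and $\zeta=(\psi-\psi')/\sqrt2$ are independent standard Gaussian vectors, and
$$|\psi\rangle\langle\psi|-I=\mathbb E_{\psi'}\big[|\psi\rangle\langle\psi|-|\psi'\rangle\langle\psi'|\big]=\mathbb E_{\psi'}\big[|\xi\rangle\langle\zeta|+|\zeta\rangle\langle\xi|\big].$$
Apply $\Lambda$ and use Jensen's inequality. ∎

To pass from expectations to typical values, we use the Carbery–Wright inequality [CW01, Theorem 8] in degree two. Let $Q$ be a nonzero polynomial of degree at most two on a Euclidean space, with values in a Banach space, and let $g$ be a standard Gaussian vector. Then
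$$\Pr\big(\|Q(g)\|\le\varepsilon\,\mathbb E\|Q(g)\|\big)\le c\sqrt\varepsilon\qquad\text{for all }\varepsilon>0. \tag{3.1}$$

**Lemma 3.2.** *Let $Z=\|\Lambda(\bigotimes_{x\in V_b}|\psi_x\rangle\langle\psi_x|)\|$ for a linear map $\Lambda$, and suppose that $\mathbb EZ>0$. For $t>0$, with probability at least $1-2^{1-t}$,*
$$|\log Z-\log\mathbb EZ|\le4t+4|V_b|\log(1+c).$$

*Proof.* Number the bulk vertices, and let $Z_j=\mathbb E[Z\mid\psi_1,\dots,\psi_j]$. Condition on $\psi_1,\dots,\psi_{j-1}$. Then $Z_j$ has mean $Z_{j-1}$, and it is the norm of a quadratic polynomial in $\psi_j$, with values in an $L^1$ space over the remaining tensors.

By (3.1) and induction, $Z_j>0$ almost surely, and the conditional mean of $(Z_{j-1}/Z_j)^{1/4}$ is at most $1+c\int_1^\infty u^{-2}du=1+c$. Hence
$$\mathbb E\big[(\mathbb EZ/Z)^{1/4}\big]\le(1+c)^{|V_b|}.$$
Markov's inequality, applied to this variable and to $Z$, proves the claim. ∎

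### 3.2 The trace norm of a Gaussian network

For a positive non-increasing vector $a\in\mathbb R^D$, let $\ell(a)$ be the smaller of $1+\lfloor\log D\rfloor$ and the number of distinct entries of $a$. Then $[D]$ splits into $\ell(a)$ *blocks* with the following property. Each block has an associated index $k\in[D]$ such that the block has at most $k$ elements and $a_i\le a_k$ on it.

Indeed, one can take either the dyadic intervals $[2^j,2^{j+1})\cap[D]$ with $k=2^j$, or the level sets of $a$ with $k$ the last index. In particular, every non-increasing spectrum $\lambda$ satisfies
$$\ell(\lambda)^{-1}\le\max_k\,k\lambda_k\le1. \tag{3.2}$$

Now consider any graph with $v$ bulk vertices and boundary $X\sqcup Y$. Give each edge a vector $a_e\in\mathbb R^{D_e}$, and each bulk vertex an independent standard complex Gaussian tensor $g_x$. Define the matrix
$$\mathsf M(a)=\sum_{\mathbf i}\ \prod_ea_{e,i_e}\prod_{x\text{ bulk}}g_x(\mathbf i_x)\;|\mathbf i_X\rangle\langle\mathbf i_Y|.$$
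Here $\mathbf i=(i_e)_e$ runs over all edge labelings, and $\mathbf i_x,\mathbf i_X,\mathbf i_Y$ list the labels on the half-edges at $x$, $X$ and $Y$.

**Lemma 3.3.** *Suppose that each $a_e$ is positive and non-increasing, and let*
$$\mathcal T=\max_{k_e\in[D_e]}\ 2^{\frac12m_{\log k}(X)}\prod_e\sqrt{k_e}\,a_{e,k_e}.$$
*Then*
$$2^{-v/2}\,\mathcal T\le\mathbb E\|\mathsf M(a)\|_1\le\mathcal T\prod_e\ell(a_e).$$

*Proof.* We first treat flat vectors. Let $\mathsf M_k$ be the matrix obtained when each $a_e$ is the indicator of $[k_e]$. Put $P=\prod_ek_e$ and $r=2^{m_{\log k}(X)}$. The matrix factors through a minimal cut, so its rank is at most $r$. By (2.2),
$$\mathbb E\|\mathsf M_k\|_2^2=P,\qquad\mathbb E\|\mathsf M_k\|_4^4\le2^vP^2/r.$$
The rank bound and Cauchy–Schwarz give $\mathbb E\|\mathsf M_k\|_1\le\sqrt{Pr}$. Hölder's inequality gives $P\le(\mathbb E\|\mathsf M_k\|_1)^{2/3}(\mathbb E\|\mathsf M_k\|_4^4)^{1/3}$. Together,
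$$2^{-v/2}\sqrt{Pr}\le\mathbb E\|\mathsf M_k\|_1\le\sqrt{Pr}. \tag{3.3}$$

Next, $\mathbb E\|\mathsf M(a)\|_1$ is a seminorm in each $a_e$, and it is invariant under permutations and sign changes of the entries. This is because such a change can be absorbed at the endpoints of $e$. At a bulk endpoint it preserves the law of the tensor, and at a boundary endpoint it multiplies $\mathsf M$ by a unitary. A seminorm with this invariance is non-decreasing in each $|a_{e,i}|$.

The lower bound now follows from $a_e\ge a_{e,k_e}\mathbf 1_{[k_e]}$ and (3.3). For the upper bound, split every $a_e$ into its blocks and expand $\mathsf M(a)$ into $\prod_e\ell(a_e)$ terms. By invariance, monotonicity and (3.3), each term has expected trace norm at most $\mathcal T$. ∎

### 3.3 The negativity as a maximum over truncations

Write $\ell_e=\ell(\lambda_e)$, and define
$$\mathcal N=\max_{k_e\in[D_e]}\Big[\tfrac12I_{\log k}+\sum_{e\in E}\log(k_e\lambda_{e,k_e})\Big].$$

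**Theorem 3.4.** *For every graph and all link states,*
$$-2|V_b|\le\log\mathbb E\|\rho_{AB}^{T_B}\|_1-\mathcal N\le2|V_b|+2\sum_e\log\ell_e. \tag{3.4}$$
*Moreover, for every $t>0$, with probability at least $1-2^{2-t}$,*
$$|E_N-\mathcal N|\le c_0(|V_b|+t)+2\sum_e\log\ell_e. \tag{3.5}$$

*Proof.* The proof has three steps:

1. Replace $\rho_{AB}^{T_B}$ by Gaussian networks on the graphs $G^S$.
2. Show that the best truncation of each doubled network is the same in both layers.
3. Maximize over $S$.

*Step 1.* For $S\in\mathcal C(AB)$, modify (2.1) by replacing $|\psi_x\rangle\langle\psi_x|$ with $|\psi'_x\rangle\langle\psi_x|$ at the bulk vertices in $S$, and with $I$ at the other bulk vertices. Here the $\psi'_x$ are independent copies of the $\psi_x$. Trace out $C$, transpose $B$, and let $N_S$ be the expected trace norm of the result.

Apply Lemma 3.1 at one bulk vertex after another, conditioning on the other tensors. This gives
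$$2^{-|V_b|}\max_SN_S\le\mathbb E\|\rho_{AB}^{T_B}\|_1\le\sum_S2^{|S\cap V_b|}N_S\le3^{|V_b|}\max_SN_S. \tag{3.6}$$

In the modified expression, all vertices outside $S$ are traced out. The reduced state of $\phi$ on $S$ is
$$\bigotimes_{e\in E_S}|\phi_e\rangle\langle\phi_e|\ \otimes\bigotimes_{e\in\partial S}\sum_i\lambda_{e,i}|i\rangle\langle i|.$$
Identify the ket indices with layer 1 and the bra indices with layer 2. After the partial transpose, the rows are indexed by $X$ and the columns by $Y$.

Hence $N_S=\mathbb E\|\mathsf M(a)\|_1$ for the graph $G^S$. The edge vectors are $a_e=\sqrt{\lambda_e}$ on both copies of $e\in E_S$, and $a_e=\lambda_e$ for $e\in\partial S$. Let $\mathcal T_S$ be the corresponding quantity in Lemma 3.3. Since $G^S$ has at most $2|V_b|$ bulk vertices,
$$2^{-|V_b|}\mathcal T_S\le N_S\le\mathcal T_S\prod_{e\in E_S\cup\partial S}\ell_e^2. \tag{3.7}$$

*Step 2.* A truncation of $G^S$ is a pair of truncations $k^1,k^2$ of $E_S\cup\partial S$ that agree on $\partial S$. The logarithm of its value in $\mathcal T_S$ is
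$$\tfrac12\tilde m(\log k^1,\log k^2)+\tfrac12\sum_{i=1,2}\ \sum_{e\in E_S\cup\partial S}\log\big(k^i_e\lambda_{e,k^i_e}\big)-\tfrac12\sum_{e\in\partial S}\log k^1_e.$$
By Lemma 2.2, this is at most $\frac12(\Phi_S(k^1)+\Phi_S(k^2))$, with equality when $k^1=k^2$, where
$$\Phi_S(k)=\tfrac12I^S_{\log k}+\sum_{e\in E_S\cup\partial S}\log(k_e\lambda_{e,k_e}).$$
Therefore $\log\mathcal T_S=\max_k\Phi_S(k)$.

*Step 3.* Let $\mathcal N_S$ be defined as $\mathcal N$, with $I^S$ in place of $I$. By Lemma 2.1, $\max_S\mathcal N_S=\mathcal N$. The quantity $I^S_w$ does not depend on the edges outside $E_S\cup\partial S$, so (3.2) gives
$$\mathcal N_S\le\log\mathcal T_S\le\mathcal N_S+\sum_{e\notin E_S\cup\partial S}\log\ell_e.$$
Combining this with (3.6) and (3.7) proves (3.4). Finally, (3.5) follows by applying Lemma 3.2 to $\|\rho_{AB}^{T_B}\|_1$ and to $\operatorname{tr}\rho=\|\rho\|_1$, which has mean one. ∎

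*Remark 3.5.* For maximally entangled links we have $\ell_e=1$. The maximum in $\mathcal N$ is then attained at $k_e=D_e$, because lowering a weight by $\varepsilon$ raises $I_w$ by at most $\varepsilon$. This recovers (1.1).

In general, the term $2\log\ell_e$ is needed. For a single edge from $A$ to $B$ with $\lambda_k\propto k^{-2}$, one has $\mathcal N=O(1)$ and $E_N=2\log\log D+O(1)$. The theorem does not determine the $O(1)$ term that [CLP+22] compute under bounded spectral variation.

### 3.4 Many copies of a fixed link state

Fix a spectrum $p$ with $d\ge2$ entries, and let every edge have spectrum $p^{\otimes n}$. For $s\in[-\frac12,1]$, define
$$\Psi(s)=(1+s)\log\sum_ip_i^{1/(1+s)}=s\,H_{1/(1+s)}(p).$$
Let $p^{(s)}$ be the distribution proportional to $p^{1/(1+s)}$. The identity $sH(q)-D(q\|p)=\Psi(s)-(1+s)D(q\|p^{(s)})$ and direct differentiation give
$$\Psi(s)=\max_q\big[sH(q)-D(q\|p)\big],\qquad\Psi''(s)=\frac{\ln2}{(1+s)^3}\operatorname{Var}_{p^{(s)}}(\log p_i). \tag{3.8}$$
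Thus $\Psi$ is convex and non-decreasing, with $\Psi(0)=0$. It is linear if $p$ is flat, and $\Psi''>0$ otherwise.

For a cut $S\in\mathcal C(AB)$ and a potential $h$, put $s_e(S,h)=\frac12|\nabla_eh|-\frac12\mathbf 1_{e\in\partial S}$. We call $\sum_e\Psi(s_e(S,h))$ the *energy* of the pair. It is convex in $h$. The *negativity rate* is
$$\mathcal E_p(G)=\max_{S\in\mathcal C(AB)}\ \min_h\ \sum_{e\in E}\Psi\big(s_e(S,h)\big). \tag{3.9}$$

**Theorem 3.6.** *Suppose that every edge has spectrum $p^{\otimes n}$, with $n\ge1$. For every $t>0$, with probability at least $1-2^{2-t}$,*
$$|E_N-n\,\mathcal E_p(G)|\le c_p|E|\log(n+1)+c_0t.$$
*Moreover, (1.2) holds. In particular, $\mathcal E_p(G)=\frac12I_G\log d$ if $p$ is flat.*

*Proof.* We have $\ell_e\le1+n\log d$ and $|V_b|\le2|E|$. By Theorem 3.4, it suffices to compare $\mathcal N$ with $n\mathcal E_p(G)$.

For the upper bound on $\mathcal N$, fix $k$ and let $w=\log k$. Let $S$ be a minimal cut for $AB$ with these weights, and let $h$ minimize the energy for this $S$. By Lemma 2.1, $\frac12I_w\le\sum_es_e(S,h)\,w_e$. Since $\lambda=\lambda_e$ is non-increasing, every index $j$ satisfies
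$$s\log j+\log(j\lambda_j)=(1+s)\log\big(j\lambda_j^{1/(1+s)}\big)\le(1+s)\log\sum_i\lambda_i^{1/(1+s)}=n\Psi(s).$$
Summing over edges gives $\mathcal N\le n\mathcal E_p(G)$.

For the lower bound, insert (3.8) into (3.9). For fixed $S$, consider the function
$$\sum_e\big[s_e(S,h)H(q_e)-D(q_e\|p)\big].$$
It is continuous on a product of compact convex sets, and it is convex in $h$. It is concave in $(q_e)$, because each summand is $(1+s_e)H(q_e)$ plus a linear function. The minimax theorem and Lemma 2.1 therefore give
$$\mathcal E_p(G)=\max_{(q_e)}\Big[\tfrac12I_{(H(q_e))_e}-\sum_eD(q_e\|p)\Big]. \tag{3.10}$$

Take a maximizer, and round each $q_e$ to a type $q'_e$ with denominator $n$, so that $\|q'_e-q_e\|_1\le d/n$. Let $k_e$ be the number of strings in $[d]^n$ of this type. Each such string contributes an eigenvalue $2^{-n(H(q'_e)+D(q'_e\|p))}$, so $\lambda_{e,k_e}$ is at least this number.

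The standard bound $|\log k_e-nH(q'_e)|\le d\log(n+1)$, together with the continuity bound for the entropy, gives
$$\log k_e=nH(q_e)+O_p(\log(n+1)),\qquad\log(k_e\lambda_{e,k_e})\ge-nD(q_e\|p)-O_p(\log(n+1)).$$
The function $I_w$ is homogeneous and satisfies $|I_w-I_{w'}|\le3\|w-w'\|_1$. Hence $\mathcal N\ge n\mathcal E_p(G)-O_p(|E|\log(n+1))$.

Finally, monotonicity of the Rényi entropies gives $0\le\Psi(s)-sH(p)\le\Delta(p)$ on $[-\frac12,1]$. Replacing $\Psi(s)$ by $sH(p)$ in (3.9) yields $\frac12H(p)I_G$, by Lemma 2.1. This proves (1.2). ∎

*Remark 3.7.* Consider one tensor with one edge to $A$, one to $B$ and two to $C$. Then $I_G=0$, but
$$\mathcal E_p(G)=2\Psi(\tfrac12)+2\Psi(-\tfrac12)=H_{2/3}(p)-H_2(p),$$
which is positive whenever $p$ is not flat. The indices $\frac23$ and $2$ match the opening angles $3\pi$ and $\pi$ in the gravitational proposal of [DKR24b].

## 4 Link states with non-flat spectra

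For fixed $S$, the minimization in (3.9) is a convex problem. We now show that the maximization over $S$ can encode Max-Cut. Throughout this section we write
$$\alpha=\Psi(\tfrac12)=\tfrac12H_{2/3}(p),\qquad\beta=-\Psi(-\tfrac12)=\tfrac12H_2(p),\qquad\mu=\min_{[-1/2,1]}\Psi''.$$
Then $0<\beta\le\alpha$, and $\mu>0$ exactly when $p$ is not flat.

### 4.1 A single tensor as an antiferromagnetic coupling

Consider a bulk vertex $z\in S$ with two edges to $A$, and one edge to each of two vertices of potential zero. Suppose that $j$ of these two vertices lie in $S$. By monotonicity of $\Psi$, a negative value of $h_z$ is never better than $|h_z|$. Writing $h_z=1-2s$, the least energy of the four edges is therefore
$$f(j)=\min_{0\le s\le1/2}F_j(s),\qquad F_j(s)=2\Psi(s)+j\,\Psi(\tfrac12-s)+(2-j)\,\Psi(-s).$$

**Lemma 4.1.** *For $j\in\{0,1,2\}$ we have*
$$f(j)=2j\,\Psi(\tfrac14)+\kappa\,\mathbf 1_{j=1},$$
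*where $\mu/32\le\kappa\le\alpha$. In particular, $f(j)\ge0$.*

*Proof.* Since $\Psi''\ge\mu$,
$$F_0(s)\ge2\mu s^2,\qquad F_2(s)\ge4\Psi(\tfrac14)+2\mu(s-\tfrac14)^2,$$
with equality at $s=0$ and $s=\frac14$ respectively. This determines $f(0)$ and $f(2)$.

Next, $F_1=\frac12(F_0+F_2)$ and $s^2+(s-\frac14)^2\ge\frac1{32}$. Hence $\kappa:=f(1)-2\Psi(\frac14)\ge\mu/32$. Also $\kappa\le f(1)\le F_1(0)=\alpha$. ∎

For flat links $f$ is linear in $j$. For any other spectrum, the tensor gives a strictly positive reward when $S$ separates its two neighbors.

### 4.2 The reduction

We use two known results.

- **Max-Cut** [BK99]. There are absolute constants $0<\theta_0<\theta_1\le1$ with the following property. Given a graph with $m$ edges and all degrees in $\{1,2,3\}$, it is NP-hard to decide whether its largest cut has at most $\theta_0m$ or at least $\theta_1m$ edges.
- **Expanders** [Din07, Lemma 2.1]. There are absolute constants $d_0$ and $\eta>0$ with the following property. On any finite set $U$, one can construct in polynomial time a graph of degree at most $d_0$ such that the number $e(O)$ of edges leaving any $O\subseteq U$ is at least $\eta\min\{|O|,|U\setminus O|\}$.

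Take a Max-Cut instance with vertex set $U$, $m$ edges and degrees $d_u$. For $T\subseteq U$, let $\operatorname{vol}T=\sum_{u\in T}d_u$, and let $\operatorname{cut}T$ be the number of edges of the instance that leave $T$. Fix an expander on $U$, discarding any loops.

A *leg* in a boundary region means an edge to a new vertex of degree one in that region. Given integers $L,J,M,R\ge1$ and $K\ge0$, we build a network $G$ as follows.

1. For each $u\in U$, create bulk vertices $x_u$ and $o_u$, joined by $Md_u$ edges.
2. Give $x_u$ a total of $(J+M)d_u$ legs in $C$. Give $o_u$ a total of $Kd_u$ legs in $A$ and $Kd_u$ legs in $B$.
3. For each edge $uv$ of the instance, create $L$ pairs of bulk vertices $z,z'$. Join each of them to $x_u$ and to $x_v$. Give $z$ two legs in $A$, and give $z'$ two legs in $B$.
4. For each edge $uv$ of the expander, join $o_u$ to $o_v$ by $R$ edges.

The vertices $x_u$ encode a cut of the instance, and the vertices $z,z'$ reward its size. The vertices $o_u$ will act together as a switch that compares this reward with a threshold.

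**Lemma 4.2.** *For every spectrum $p$, flat or not, $\mathcal E_p(G)=\max_{T,O\subseteq U}W(T,O)$, where*
$$\begin{aligned}
W(T,O)={}&2L\kappa\operatorname{cut}T+\big(4L\Psi(\tfrac14)-\beta J\big)\operatorname{vol}T\\
&-\beta M\big(\operatorname{vol}T+\operatorname{vol}(T\triangle O)\big)+2\alpha K\operatorname{vol}O-\beta R\,e(O).
\end{aligned}$$

*Proof.* Given $S$, let $T=\{u:x_u\in S\}$ and $O=\{u:o_u\in S\}$. Suppose that $h$ vanishes at all $x_u$ and $o_u$. Then the edges from items 1, 2 and 4 have total energy
$$-\beta M\operatorname{vol}(T\triangle O)-\beta(J+M)\operatorname{vol}T+2\alpha K\operatorname{vol}O-\beta R\,e(O). \tag{4.1}$$
Here we used that a leg in $A$ or $B$ contributes $\alpha$ if $o_u\in S$, and $\Psi(\frac12-\frac12)=0$ otherwise.

For an edge $uv$ of the instance, let $j_{uv}=|T\cap\{u,v\}|$. By Lemma 4.1,
$$2L\sum_{uv}f(j_{uv})=4L\Psi(\tfrac14)\operatorname{vol}T+2L\kappa\operatorname{cut}T. \tag{4.2}$$
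The sum of (4.1) and (4.2) is $W(T,O)$.

To prove the upper bound, let $S$ be arbitrary, and set $h=0$ at all $x_u$ and $o_u$. At a vertex $z$ or $z'$ that lies in $S$, choose the optimal potential, so that its four edges contribute $f(j_{uv})$. At one that does not lie in $S$, choose potential zero, so that they contribute $-\beta j_{uv}\le0\le f(j_{uv})$. The energy is then at most $W(T,O)$.

To prove the lower bound, take any $T$ and $O$, and let $S$ be the corresponding cut that contains every $z$ and $z'$. The network has an involution $\sigma$ that exchanges $A$ with $B$ and each $z$ with its partner $z'$, and fixes all other vertices. It preserves $S$.

The map $h\mapsto-h\circ\sigma$ therefore preserves both the set of potentials and the energy. By convexity, averaging a minimizer with its image gives another minimizer, and this one vanishes at all $x_u$ and $o_u$. The remaining minimizations over $h_z$ and $h_{z'}$ are independent of one another, and each gives $f(j_{uv})$. So the minimal energy for this $S$ is $W(T,O)$. ∎

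**Theorem 4.3.** *Let $p$ be a non-flat spectrum, and let*
$$\delta=c_1\,\mu\,\frac{H_2(p)}{H_{2/3}(p)},$$
*where $c_1>0$ is a suitable absolute constant. There is a degree bound, depending only on $p$, for which the following problem is NP-hard. Given a graph $G$ that obeys this bound and has $I_G=0$, decide whether*
$$\mathcal E_p(G)=0\qquad\text{or}\qquad\mathcal E_p(G)\ge\delta|E|.$$
*If $\max_ip_i\le2\min_ip_i$, then $\delta\ge c_2\Delta(p)$ for an absolute constant $c_2>0$.*

*Proof.* We choose the parameters, compute the rate in the two cases, check that $I_G=0$, and then estimate the gap.

*Step 1: the parameters.* Let $\theta=\theta_1-\theta_0$, and set
$$L=\Big\lceil\frac{6\alpha}{\theta\kappa}\Big\rceil,\qquad J=\Big\lceil\frac{4L\Psi(1/4)}{\beta}\Big\rceil,\qquad M=\Big\lceil\frac{L\kappa}{\beta}\Big\rceil,$$
$$K=\Big\lfloor\frac{\beta M-\theta_0L\kappa}{2\alpha}\Big\rfloor,\qquad R=\Big\lceil\frac{6M}{\eta}\Big\rceil.$$
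These integers depend only on $p$. They can be built into the reduction, so no computability assumption on $p$ is needed. The graph $G$ has bounded degree and is constructed in polynomial time.

We have $0\le2\alpha K\le\beta M$. The rounding errors satisfy
$$\varepsilon_1:=\beta J-4L\Psi(\tfrac14)\in[0,\beta),\qquad\varepsilon_2:=\beta M-\theta_0L\kappa-2\alpha K\in[0,2\alpha).$$

*Step 2: the rate.* Moving one vertex into or out of $O$ changes the terms of $W$ other than $-\beta Re(O)$ by at most $3(\beta M+2\alpha K)\le6\beta M$. On the other hand,
$$\beta R\,e(O)\ge6\beta M\min\{|O|,|U\setminus O|\}.$$
Replacing $O$ by the nearer of $\emptyset$ and $U$ therefore does not decrease $W$.

For $O=\emptyset$, the inequalities $\operatorname{cut}T\le\operatorname{vol}T$ and $L\kappa\le\beta M$ give
$$W(T,\emptyset)=2L\kappa\operatorname{cut}T-(\varepsilon_1+2\beta M)\operatorname{vol}T\le0.$$
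For $O=U$, we have $\operatorname{vol}T+\operatorname{vol}(T\triangle U)=\operatorname{vol}U=2m$, so
$$W(T,U)=2L\kappa\,(\operatorname{cut}T-\theta_0m)-\varepsilon_1\operatorname{vol}T-2m\varepsilon_2.$$

If every cut of the instance has at most $\theta_0m$ edges, then $W\le0=W(\emptyset,\emptyset)$, and hence $\mathcal E_p(G)=0$. If some cut has at least $\theta_1m$ edges, then
$$\mathcal E_p(G)\ge(2L\kappa\theta-2\beta-4\alpha)\,m\ge L\kappa\theta\,m. \tag{4.3}$$

*Step 3: the minimal cuts.* Since $4\Psi(\frac14)\ge H(p)\ge2\beta$, we have $J\ge2L$. Since $\beta\le\alpha$, we have $2K\le M$.

Apply Lemma 4.2 to the same graph with the flat spectrum $(\frac12,\frac12)$. For this spectrum, $\Psi(s)=s$, the constant $\kappa$ vanishes, and the rate is $\frac12I_G$. We obtain
$$I_G=\max_{T,O}\Big[(2L-J)\operatorname{vol}T-M\big(\operatorname{vol}T+\operatorname{vol}(T\triangle O)\big)+2K\operatorname{vol}O-R\,e(O)\Big].$$
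As $\operatorname{vol}O\le\operatorname{vol}T+\operatorname{vol}(T\triangle O)$, the bracket is never positive. Thus $I_G=0$.

*Step 4: the gap.* Using $|U|\le2m$, the number of edges satisfies
$$|E|\le8Lm+2m(J+2M+2K)+Rd_0m.$$
Convexity gives $\Psi(\frac14)\le\alpha/2$, and Lemma 4.1 gives $\kappa\le\alpha$. So each of $L,J,M,K,R$ is at most an absolute constant times $L\alpha/\beta$, and $|E|\le c_3\,mL\alpha/\beta$. With $\kappa\ge\mu/32$, the bound (4.3) becomes
$$\mathcal E_p(G)\ge\frac{\theta}{32c_3}\,\mu\,\frac\beta\alpha\,|E|.$$
This proves the first claim with $c_1=\theta/(32c_3)$.

Now suppose that $\max_ip_i\le2\min_ip_i$. For $s\in[-\frac12,1]$, the ratios $p^{(s)}_i/p_i$ differ from one another by at most a factor two and have mean one under $p$. They therefore lie in $[\frac12,2]$. Consequently, the variance in (3.8) is within a factor two of $\operatorname{Var}_p(\log p_i)$.

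Since $(1+s)^3\in[\frac18,8]$, it follows that $\Psi''\le256\mu$ on $[-\frac12,1]$. Taylor's theorem at zero then gives
$$\Delta(p)=\Psi(1)+2\Psi(-\tfrac12)\le\tfrac34\cdot256\,\mu=192\,\mu.$$
Moreover, $\max_ip_i\le2/(d+1)\le d^{-1/2}$, so $H_2(p)\ge\frac12\log d\ge\frac12H_{2/3}(p)$. Hence $\delta\ge c_1\Delta(p)/384$. ∎

### 4.3 Networks with fixed bond dimension

The error in Theorem 3.6 is uniform in the graph. The hardness therefore does not depend on taking $n$ to infinity.

**Corollary 4.4.** *Let $p$ be non-flat, with $\delta$ and the degree bound as in Theorem 4.3. There is an $n_0=n_0(p)$ such that the following holds for each fixed $n\ge n_0$.*

*Consider networks that obey the degree bound and have spectrum $p^{\otimes n}$ on every edge. Suppose that a randomized polynomial-time algorithm, given any such graph and its random tensors rounded to polynomially many bits, estimates $E_N$ to within $\frac14\delta n|E|$. Suppose that it succeeds with probability at least $\frac23$ over the tensors and its own randomness. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

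*Proof.* Choose $n_0$ so that $c_p\log(n+1)+9c_0\le\delta n/8$ for all $n\ge n_0$. Theorem 3.6 with $t=9$ gives
$$|E_N-n\mathcal E_p(G)|\le\tfrac18\delta n|E|$$
with probability at least $0.99$.

The tensors have bounded size, so their rounded values can be sampled in polynomial time with negligible statistical error. Run the algorithm on such a sample, and compare its output with $\frac12\delta n|E|$. This decides the problem in Theorem 4.3 with probability at least $0.65$. ∎

For flat links of any dimension $D$, by contrast, Theorem 3.4 shows that three minimal cuts give $E_N$ to within $O(|V_b|)$ with probability at least $0.99$, uniformly in $D$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method for the links $p^{\otimes n}$ with $p$ non-flat achieves an error below a fixed fraction of $|E|\log D$.
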